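# Optimal two-sample tests for regular high dimensional populations with a linear Bayes classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosh and Biswas obtained exact distribution-free two-sample tests by fitting a hyperplane to one part of the data and ranking the projections of the rest. We determine how far these tests can be improved in the following setting. Two distributions on $R^d$ have a linear Bayes classifier, their total variation distance is at least $\epsilon$, where $\epsilon\le 1/6$, and their univariate projections have uniformly bounded variances and densities. We show that a sample size of order
$$\min\{d^{1/2}\epsilon^{-4},\ d^{5/6}(\log d)^{2/3}\epsilon^{-2}\}$$
is necessary for any test, and sufficient for an exact distribution-free test based on two linear projections. When the average of the two distributions is standard normal and $\epsilon=d^{-a}$ with $a>1/6$, we also find the exact limit of the maximin power. For large $d$ and $\epsilon$ below a small multiple of $1/d$, we prove that the half-split tests of Ghosh and Biswas are all suboptimal. In that range, the sample size needed by the best of them can be reduced by a factor of order $d^{1/6}(\log d)^{-2/3}$, and by no more.

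**Keywords :** Bayes classifier, Distance weighted discrimination, Kolmogorov-Smirnov statistic, Log-concavity, Minimax testing, Support vector machines.

## 1 Introduction : the two-sample problem with a linear Bayes classifier

Let $\mathbf x_1,\ldots,\mathbf x_n$ and $\mathbf y_1,\ldots,\mathbf y_n$ be independent samples from distributions $F$ and $G$ with densities $f$ and $g$ on $R^d$, $d\ge2$. We wish to test $H_0:F=G$ at a level $\alpha\in(0,1)$. Ghosh and Biswas (2016) estimate a direction from a first subsample, and apply the Kolmogorov-Smirnov (KS) or the Wilcoxon-Mann-Whitney (WMW) test to the projections of a second one. The direction comes from a support vector machine (SVM), distance weighted discrimination (DWD), Fisher's rule, or maximization of the KS or WMW statistic. They justify linear projections by the linearity of the Bayes classifier, and they prove consistency. It is natural to ask how many observations are needed when that linearity holds.

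Let $\mathcal L(\epsilon)$ be the family of pairs $(F,G)$ such that $\frac12\int|f-g|\ge\epsilon$ and, for some $\beta_0$ and some unit vector $\boldsymbol\beta$,
$$\{f(\mathbf w)-g(\mathbf w)\}(\beta_0+\boldsymbol\beta'\mathbf w)\ge0\quad\text{for almost all }\mathbf w.$$
In other words, for equal priors there is a linear Bayes classifier, and its error is at most $(1-\epsilon)/2$. For $K\ge1$, call a pair *$K$-regular* if the projections of $F$ and $G$ on every unit vector have variances at most $K$ and densities bounded by $K$.

For a shift of a spherical normal distribution, the required sample size has order $\sqrt d/\epsilon^2$ (see e.g., Ingster and Suslina, 2003). Tests based on classifiers attain the optimal rates in such models (Kim et al., 2021; Gerber, Han and Polyanskiy, 2023). Kong and Valiant (2018) showed that the same order suffices in the logistic model with standard normal covariates. On the other hand, if we only know that $F$ and $G$ differ by $\epsilon$ on some half-space, order $d/\epsilon^2$ is needed, because of rank one changes in the covariance (see e.g., Cai, Ma and Wu, 2015). Gerber, Jiang, Polyanskiy and Sun (2023) showed that the half-space distance gives a suboptimal test over smoothness classes. In learning theory, the sign condition above is called general Massart noise, and Diakonikolas et al. (2021) proved lower bounds under it for statistical query algorithms. Those bounds do not apply to unrestricted tests. As far as we know, existing results only place the sample size for regular pairs in $\mathcal L(\epsilon)$, for small $\epsilon$, between $\sqrt d/\epsilon^2$ and $d/\epsilon^2$.

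We show that neither is the right order. Define
$$\theta_d=\tfrac12\{\sqrt d\log(ed)\}^{-1/3},\qquad n^*(d,\epsilon)=\frac{\sqrt d}{\epsilon^2\max\{\epsilon,\theta_d\}^2}=\min\Big\{\frac{\sqrt d}{\epsilon^4},\ \frac{4d^{5/6}\{\log(ed)\}^{2/3}}{\epsilon^2}\Big\}.$$
Section 2 gives a distribution-free test for which order $n^*$ observations suffice. Section 3 gives the matching lower bound and, under normality of $(F+G)/2$, the limiting maximin power. Section 4 gives lower bounds for the tests of Ghosh and Biswas, and Section 5 treats log-concave populations.

We write $P_0$ for $N(\mathbf 0,\mathbf I)$, and $Z$ for a standard normal variable with density $\varphi$, distribution function $\Phi$ and upper $\alpha$ point $z_\alpha$. The difference of the means of $F$ and $G$ is $\boldsymbol\Delta$. Positive constants $c$ and $C$ may change from line to line, but they never depend on $n$, $d$ or $\epsilon$. Since $\frac16\log(ed)\le\log(1/\theta_d)\le\log(ed)$, we have
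$$\sqrt d/48\le\theta_d^3\,d\log(1/\theta_d)\le\sqrt d/8.\tag{1}$$

## 2 A distribution-free test based on two projections

A *slab* is a set $\{\mathbf w:t_1<\mathbf b'\mathbf w\le t_2\}$, where $\|\mathbf b\|=1$ and infinite end points are allowed. The test rests on the following dichotomy. Its last assertion is a familiar quantitative form of the theorem of Chow (1961).

PROPOSITION 2.1. *Let $(F,G)\in\mathcal L(\epsilon)$ be $K$-regular. For every $\theta>0$, either $\|\boldsymbol\Delta\|\ge\epsilon\theta/2$, or some slab $S$ has $F(S)-G(S)\ge\epsilon/2$ and $F(S)+G(S)\le2K\theta$. In particular, $\|\boldsymbol\Delta\|\ge\epsilon^2/(8K)$.*

PROOF. Put $t=\beta_0+\boldsymbol\beta'\mathbf w$ and $S=\{0<t\le\theta\}$. Then $F(S)+G(S)\le2K\theta$ and $\int_{t>0}(f-g)\ge\epsilon$. If $F(S)-G(S)<\epsilon/2$, the sign condition gives
$$\|\boldsymbol\Delta\|\ge\int t(f-g)\ge\theta\int_{t>\theta}(f-g)\ge\epsilon\theta/2.$$
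The second possibility cannot occur for $\theta<\epsilon/(4K)$, which gives the last assertion. ∎

### 2.1 Choice of the projection directions

Take first subsamples of size $m=\lfloor n/2\rfloor$, with empirical distributions $F_m,G_m$ and difference of means $\widehat{\boldsymbol\Delta}$. For $0<\nu\le1/2$, let
$$\Lambda_\nu(p,q)=\frac{|p-q|}{\nu+p+q}=\tanh\Big(\frac12\Big|\log\frac{p+\nu/2}{q+\nu/2}\Big|\Big).$$
The second expression shows that $\Lambda_\nu$ is a metric on $[0,1]$.

The *slab test* finds a slab $\widehat S$ maximizing $\Lambda_\nu(F_m(S),G_m(S))$. It projects the second subsamples on the normal to $\widehat S$ and applies the two-sided KS test. Unlike a misclassification rate, this criterion takes account of the small sampling error of a thin slab.

The *mean test* computes $D_i=\widehat{\boldsymbol\Delta}'(\mathbf x_i-\mathbf y_i)$ for $i>m$. It rejects when $\sum D_i$ is large relative to its distribution under random sign changes. Split statistics of this form are studied by Kim and Ramdas (2024).

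With randomization at the critical value, each test has exactly its nominal size under $H_0$, given the first subsamples.

PROPOSITION 2.2. *Fix a level and $\delta>0$.*

*(a) If $\Lambda_\nu(F(S),G(S))\ge\lambda>0$ for some slab $S$, the slab test has power at least $1-\delta$ when $n\ge C\{\nu d\log(1/\nu)+1\}/(\lambda\nu)^2$.*

*(b) If the eigenvalues of $\boldsymbol\Sigma=Var(\mathbf x-\mathbf y)$ are at most $K'$, the mean test has power at least $1-\delta$ when $n\ge C(1+\sqrt d/\|\boldsymbol\Delta\|^2)$. Here $C$ also depends on $K'$.*

PROOF. (a) By Lemma 1 (see Appendix), with probability at least $1-\delta/2$, both $\Lambda_\nu(F_m(S),F(S))$ and $\Lambda_\nu(G_m(S),G(S))$ are at most $\lambda/8$ for all slabs. The triangle inequality then gives $\Lambda_\nu(F(\widehat S),G(\widehat S))\ge\lambda/2$. Hence $|F(\widehat S)-G(\widehat S)|\ge\lambda\nu/2$, and the projected distributions are at KS distance at least $\lambda\nu/4$. By the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality, the critical value is at most $C/\sqrt n$, and so is the sampling error of the statistic with probability at least $1-\delta/2$. This proves (a).

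(b) Let $l=n-m$, let $T$ be the average of the $D_i$, and let $W=\sum(D_i-T)^2$. Then $ET=\|\boldsymbol\Delta\|^2$, and
$$Var(T)=\Big(\frac1m+\frac1l\Big)\boldsymbol\Delta'\boldsymbol\Sigma\boldsymbol\Delta+\frac{tr(\boldsymbol\Sigma^2)}{ml},\qquad EW\le lK'\Big(\|\boldsymbol\Delta\|^2+\frac{K'd}m\Big).$$
If $n\|\boldsymbol\Delta\|^2\ge B\sqrt d$ with $B\ge1$, both $Var(T)$ and $EW/l^2$ are at most $C\|\boldsymbol\Delta\|^4/B$. The sign change distribution has mean zero and variance $W+lT^2$. So, when $T>0$, the P-value is at most $W/(lT)^2+1/l$. For large $B$ and $l$, the inequalities of Chebyshev and Markov show that, with probability at least $1-\delta$, we have $T\ge\|\boldsymbol\Delta\|^2/2$ and this bound is below the level. ∎

Now let $n\ge4$ and divide each sample into two halves. Apply the slab test with $\nu=\theta_d$ to the first halves and the mean test to the second halves, each at level $1-\sqrt{1-\alpha}$. Let $\phi^\circ$ reject if either test does. It uses neither $\epsilon$ nor $K$.

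THEOREM 2.3. *We have $E(\phi^\circ)=\alpha$ whenever $F=G$. For every $\delta>0$ there is $C=C(\alpha,\delta,K)$ such that, if $n\ge Cn^*(d,\epsilon)$, then $\phi^\circ$ has power at least $1-\delta$ against every $K$-regular pair in $\mathcal L(\epsilon)$.*

PROOF. The two tests are independent, which gives the size. If $\epsilon\ge\theta_d$, use $\|\boldsymbol\Delta\|\ge\epsilon^2/(8K)$ in Proposition 2.2(b). Otherwise, apply Proposition 2.1 with $\theta=\theta_d$. In its first case, Proposition 2.2(b) applies again. In its second case, Proposition 2.2(a) applies with $\lambda=\epsilon/\{2(1+2K)\theta_d\}$. By (1), the sample size it requires is at most $C\sqrt d/(\epsilon\theta_d)^2$. ∎

## 3 Limits on the power of arbitrary tests

We use alternatives that differ from $P_0$ along one hidden direction, as in Diakonikolas, Kane and Stewart (2017). A *profile* is an odd function $h$ that vanishes outside $[-1,1]$ and satisfies $th(t)\ge0$, $|h|\le1$ and $\int|h|=1$. Unless stated otherwise, we take
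$$h(t)=\mathrm{sign}(t)(1-|t|)_+.$$
For $3\epsilon\le\theta\le1/2$, put $\psi(t)=Ah(t/\theta)$, with $A$ chosen so that $E|\psi(Z)|=\epsilon$. Since $\varphi(1/2)>1/3$, we have $A\le3\epsilon/\theta\le1$. For a unit vector $\mathbf u$, define
$$dF_{\mathbf u}=\{1+\psi(\mathbf u'\mathbf w)\}\,dP_0,\qquad dG_{\mathbf u}=\{1-\psi(\mathbf u'\mathbf w)\}\,dP_0.\tag{2}$$
This pair lies in $\mathcal L(\epsilon)$. It is 1-regular, because its projections have second moment 1 and densities at most $2\varphi(0)$.

Let $\rho(r)=E\{\psi(Z_1)\psi(Z_2)\}$, where $(Z_1,Z_2)$ has the standard bivariate normal density $\varphi_r$ with correlation $r$. Put $s=\sqrt{1-r^2}$. The function $\rho$ is odd, and
$$\rho(r)=2\int_0^\infty\!\!\int_0^\infty\psi(x)\psi(y)\varphi_r(x,y)\big(1-e^{-2rxy/s^2}\big)\,dx\,dy.$$
For $r\ge0$, use $\varphi_r\le1/(2\pi s)$ and $1-e^{-t}\le t$. This gives
$$|\rho(r)|\le\mu^2|r|/s^3,\qquad\text{where }\mu=\varphi(0)\int t\psi(t)\,dt\le1.2\,\epsilon\theta.\tag{3}$$
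Also $|\rho|\le E\psi^2(Z)\le A\epsilon$. Therefore
$$|\rho(r)|\le3\epsilon^2\theta^2\min\{|r|s^{-3},\ \theta^{-3}\}.\tag{4}$$

From now on, $r$ is the inner product of two independent uniform unit vectors. Its even moments are at most those of $Z/\sqrt d$. Moreover, $s^2$ has the Beta$(\frac{d-1}2,\frac12)$ distribution, which is stochastically larger than Beta$(\frac{d-1}2,1)$. Hence
$$Ee^{tr}\le e^{t^2/(2d)},\qquad\Pr(s\le x)\le x^{d-1}.\tag{5}$$
Let $L_{\mathbf u}$ be the likelihood ratio of the data under (2) to the data under $F=G=P_0$, and let $L$ be its average over uniform $\mathbf u$. With $E_0$ denoting null expectation, $E_0(L_{\mathbf u}L_{\mathbf v})=\{1+\rho(\mathbf u'\mathbf v)\}^{2n}$.

### 3.1 A lower bound for finite n and d

THEOREM 3.1. *For every $\delta>0$ there is $c>0$ with the following property. If $\epsilon\le1/6$ and $n\le cn^*(d,\epsilon)$, every test of size at most $\alpha$ at $F=G=P_0$ has power at most $\alpha+\delta$ against some pair of the form (2). Any profile may be used.*

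PROOF. Take $\theta=\max\{3\epsilon,\theta_d\}$ and put $B=6n\epsilon^2\theta^2$. The function $x^3\log(1/x)$ increases on $(0,1/2]$. So (1) gives
$$B\le c_1\min\{\sqrt d,\ \theta^3d\log(1/\theta)\},$$
where $c_1$ is an absolute multiple of $c$.

If $s>1/2$, (4) gives $2n|\rho(r)|\le8c_1\sqrt d\,|r|$. If $s\le1/2$, it gives
$$2n|\rho(r)|\le c_1d\,\frac{\theta^3\log(1/\theta)}{\max\{s,\theta\}^3}\le c_1d\log(1/s).$$
Since $\rho(r)$ is symmetrically distributed and $d\le2(d-1)$, it follows from (5) that
$$E_0(L-1)^2\le E\cosh\{2n\rho(r)\}-1\le(e^{32c_1^2}-1)+E(s^{-c_1d}-1)\le e^{32c_1^2}-1+\frac{2c_1}{1-2c_1}.$$
For small $c$, this is at most $\delta^2$. The power of a test $\phi$, averaged over $\mathbf u$, is then $E_0(\phi L)\le\alpha+\delta$. ∎

Thus $\phi^\circ$ has the optimal order. Sample splitting, linear projection and the distribution-free requirement together cost only a constant factor. The exponent $5/6$ comes from balancing two costs. A signal of width $\theta$ needs order $\sqrt d/(\epsilon\theta)^2$ observations to show in the means, and order $\theta d\log(1/\theta)/\epsilon^2$ to be found by a search over slabs. These are comparable at $\theta=\theta_d$.

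### 3.2 The exact maximin power for d growing to infinity

Let $\mathcal L_0(\epsilon)$ consist of the pairs in $\mathcal L(\epsilon)$ with $(F+G)/2=P_0$. The next proof combines a global test with a scan, and truncates a likelihood ratio, as in Butucea and Ingster (2013). Identifying a likelihood ratio by matching second moments follows Janson (1995).

THEOREM 3.2. *Suppose that $d\to\infty$, $\epsilon=o(\theta_d)$, $\log(1/\epsilon)=O(\log d)$ and*
$$\frac{n\epsilon^2}{d^{5/6}(\log d)^{2/3}}\to\kappa\in(0,\infty).$$
*Then*
$$\sup_\phi\ \inf_{(F,G)\in\mathcal L_0(\epsilon)}E_{(F,G)}(\phi)\to\Phi(\sigma-z_\alpha),\qquad\sigma=\frac{32\sqrt2\,\pi}9\,\kappa^3.$$
*This holds whether $\phi$ must have level $\alpha$ only at $F=G=P_0$, or at every $F=G$.*

PROOF. For a fixed $q>0$, put
$$\theta=\frac{4q\,n\epsilon^2}{\varphi(0)\,d\log d},\qquad\tau=q^2\sigma.$$
Then $\theta$ has the order of $\theta_d$, $\log(1/\theta)\sim\frac16\log d$, and
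$$2n(\epsilon\theta/3)^2/\sqrt{2d}\to\tau.\tag{6}$$

*No test does better.* Take $q>1$ and use (2). Here $A\sim\epsilon/\{\theta\varphi(0)\}\to0$. Both $\mu$ and $E\{Z\psi(Z)\}$ are asymptotic to $\epsilon\theta/3$, and
$$nE\psi^2(Z)\sim\frac{2n\epsilon^2}{3\theta\varphi(0)}\sim q^{-1}d\log(1/\theta).$$
Under (2), $\log L_{\mathbf u}$ has mean asymptotic to $nE\psi^2(Z)$, and its variance is at most of that order. Fix $q^{-1}<a_1<a_2<1$. Then the event $\Omega_{\mathbf u}=\{L_{\mathbf u}\le\theta^{-a_1d}\}$ has probability tending to one under (2). If $\widetilde L$ is the average of $L_{\mathbf u}I(\Omega_{\mathbf u})$, it follows that $E_0|L-\widetilde L|\to0$. Also,
$$E_0\widetilde L^2\le E\min\{e^{2n\rho(r)},\ \theta^{-a_1d}\}.$$

We split this expectation into three regions. By (5), the region $s\le\theta^{a_2}$ contributes at most $\theta^{a_2(d-1)-a_1d}\to0$. On $\theta^{a_2}<s\le1/2$, (4) gives $2n|\rho|\le C\sqrt d\,\theta^{-3a_2}=o(d)$. This region has probability at most $2^{1-d}$, so it is negligible too. By symmetry and (3), the remaining region contributes at most
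$$E\{\cosh(2n\mu^2r/s^3)I(s>1/2)\}\to E\cosh(\sqrt2\,\tau Z)=e^{\tau^2}.$$
Here we used (6), the weak convergence of $\sqrt d\,r$ to $Z$, and the uniform integrability given by (5). Thus $\limsup E_0\widetilde L^2\le e^{\tau^2}$.

Now let $Q=(n\|\bar{\mathbf x}-\bar{\mathbf y}\|^2/2-d)/\sqrt{2d}$ and $M=\exp(\tau Q-\tau^2/2)$. Under the null, $Q$ is a standardized $\chi^2_d$ variable, so $E_0M^2\to e^{\tau^2}$. Under (2), the part of $\sqrt{n/2}\,(\bar{\mathbf x}-\bar{\mathbf y})$ orthogonal to $\mathbf u$ is still standard normal, and its coordinate along $\mathbf u$ is $\sqrt{2n}\,E\{Z\psi(Z)\}+O_P(1)$. Hence $Q$ converges weakly to $Z+\tau$, and Fatou's lemma gives $\liminf E_0(\widetilde LM)\ge e^{\tau^2}$.

It follows that $E_0(\widetilde L-M)^2\to0$. With $k=\exp(\tau z_\alpha-\tau^2/2)$, every test of level $\alpha$ therefore satisfies
$$E_0(\phi L)\le k\alpha+E_0(M-k)_++o(1)=\Phi(\tau-z_\alpha)+o(1).$$
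Letting $q\downarrow1$ proves one half of the theorem.

*The bound is attained.* Take $q<1$ and a small $\delta>0$ with $(1-9\delta/2)^2>q$. Put $\nu=\theta/\log d$ and $\zeta=\nu/(2\log d)$. Let $\mathcal N$ be the product of minimal $\zeta$-nets of $[-\log d,\log d]$ and of the unit sphere. Then $\log|\mathcal N|\le\{\frac16+o(1)\}d\log d$. We reject if any of the following three tests rejects.

(i) The slab test with parameter $\nu$ and level $\delta$.

(ii) For $(b_0,\mathbf b)\in\mathcal N$, put $H(\mathbf w)=h\{(b_0+\mathbf b'\mathbf w)/\theta\}$ and $D_i=H(\mathbf x_i)-H(\mathbf y_i)$, $1\le i\le n$. Reject if $\sum D_i>\{2\log(|\mathcal N|/\delta)\sum D_i^2\}^{1/2}$ for some member of $\mathcal N$. Under $H_0$ the $D_i$ are symmetric, so Hoeffding's inequality bounds the size by $\delta$.

(iii) The sign change test of level $\alpha-2\delta$ based on $U=\sum_{i<j}\boldsymbol\xi_i'\boldsymbol\xi_j$, where $\boldsymbol\xi_i=\mathbf x_i-\mathbf y_i$.

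The combination has level $\alpha$ at every $F=G$. Consider any sequence of pairs in $\mathcal L_0(\epsilon)$. Write $dF=(1+\eta)dP_0$ and $t=\beta_0+\boldsymbol\beta'\mathbf w$. Then $|\eta|\le1$, $\eta t\ge0$, $E_0\eta=0$ and $E_0|\eta|\ge\epsilon$. Each side of the hyperplane has $P_0$-mass at least $\epsilon/2$, so $|\beta_0|=O(\sqrt{\log d})$. Passing to subsequences, we may assume that one of three cases holds throughout.

*Case 1 :* $E_0\{|\eta|I(|t|\le\nu)\}\ge\delta\epsilon$. One of the slabs $\{0<t\le\nu\}$ and $\{-\nu<t\le0\}$ has $\Lambda_\nu(F(S),G(S))\ge\delta\epsilon/(2\nu)$. Since $\nu d\log(1/\nu)+1=o(n\epsilon^2)$, the power of (i) tends to one by Proposition 2.2(a).

*Case 2 :* Case 1 fails and $E_0(\eta t)<\epsilon\theta/3$. Since $(1-|t|/\theta)_+\ge1-|t|/\theta$, we have $E_0\{\eta h(t/\theta)\}\ge E_0|\eta|-\epsilon/3$. Take the member of $\mathcal N$ nearest to $(\beta_0,\boldsymbol\beta)$. Then $|b_0+\mathbf b'\mathbf w-t|\le\nu$ outside a set of $P_0$-mass at most $\Pr(|Z|>2\log d-1)=o(\epsilon)$. Where this inequality holds and $|t|>\nu$, we have $|H-h(t/\theta)|\le\nu/\theta$. So, for large $d$,
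$$E_0(\eta H)\ge(1-\nu/\theta)E_0|\eta|-\epsilon/3-2\delta\epsilon-o(\epsilon)\ge(2/3-3\delta)\epsilon.$$
Now $ED_i=2E_0(\eta H)$, $|D_i|\le2$, and
$$ED_i^2\le2E_0H^2+2(E_0|H|)^2\le\{4/3+o(1)\}\theta\varphi(0).$$
Both $n\theta$ and $n\epsilon^2/\theta$ diverge. By Chebyshev's inequality, $\sum D_i$ is positive with probability tending to one, and
$$\frac{(\sum D_i)^2}{\sum D_i^2}\ge\{1-o_P(1)\}\Big(1-\frac{9\delta}2\Big)^2\frac{4n\epsilon^2}{3\theta\varphi(0)}=\{1-o_P(1)\}\frac{(1-9\delta/2)^2}{q}\cdot\frac{d\log d}3.$$
Hence the power of (ii) tends to one.

*Case 3 :* $E_0(\eta t)\ge\epsilon\theta/3$. Then $\|\boldsymbol\Delta\|\ge2\epsilon\theta/3$. Put $v=n\sqrt{2d}$ and $\tau_d=EU/v=\binom n2\|\boldsymbol\Delta\|^2/v$. By (6), $\liminf\tau_d\ge\tau$. Lemma 3 shows that the power of (iii) has lower limit at least $\Phi(\tau-z_{\alpha-2\delta})$.

Letting $\delta\downarrow0$ and then $q\uparrow1$ completes the proof. ∎

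Note that $\sigma$ grows as the cube of the sample size, whereas its analog for a normal shift grows linearly. A larger sample also forces the least favorable signal into a wider slab, where it moves the mean further.

## 4 Power properties of tests based on SVM, DWD and related classifiers

We now return to the tests of Ghosh and Biswas, with the half split $m=\lfloor n/2\rfloor$ used in their numerical work. A unit vector $\mathbf b$ is computed from the first subsamples, and any level $\alpha$ test is applied to the projections of the second subsamples on $\mathbf b$. Averaging the test function over random splits does not change its power.

Recall that SVM and DWD minimize an average of $V\{\pm(\beta_0+\boldsymbol\beta'\mathbf w_i)\}$, where the sign indicates the sample. For SVM, $V(t)=(1-t)_+$, and a nonnegative multiple of $\|\boldsymbol\beta\|^2$ is added. For DWD, $\|\boldsymbol\beta\|\le1$, and $V(t)=1/t$ beyond a point $t_0>0$, with $V$ continued along its tangent to the left of $t_0$. Tuning parameters may depend on the first subsamples in any way.

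THEOREM 4.1. *For every $\delta>0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\epsilon\le c/d$, and consider the pairs (2) with $\theta=3\epsilon$. The power of a half-split test, averaged over uniform $\mathbf u$, is at most $\alpha+\delta$ if*

*(a) $\mathbf b$ is given by SVM, DWD or Fisher's rule, and $n\le c\sqrt d/\epsilon^4$, or*

*(b) $\mathbf b$ maximizes the KS or the WMW statistic, and $n\le cd/\epsilon^2$.*

PROOF. Put $R=\mathbf b'\mathbf u$. Given $\mathbf b$, the distribution of each projected observation has $\chi^2$-divergence $E_0[E_0\{\psi(\mathbf u'\mathbf w)\mid\mathbf b'\mathbf w\}]^2=\rho(R^2)$ from the standard normal. The conditional power is therefore at most $\alpha+(e^{2n\rho(R^2)}-1)^{1/2}$. By (4), it suffices to show that
$$n\epsilon^4R^2(1-R^4)^{-3/2}\tag{7}$$
can be made as small as we please, with probability at least $1-\delta/2$, by taking $c$ small. Below, we discard finitely many events, each having probability at most a small multiple of $\delta$. The constants $C$ depend on $\delta$ but not on $c$.

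Let $\mathbf v_1,\ldots,\mathbf v_{2m}$ list the $\mathbf x_i$ and the $-\mathbf y_i$ of the first subsamples. They are i.i.d. from $F_{\mathbf u}$ and can be generated as follows. Draw $\mathbf v_i^0$ from $P_0$, and if $\mathbf u'\mathbf v_i^0<0$, reflect it in the hyperplane $\mathbf u^\perp$ with probability $|\psi(\mathbf u'\mathbf v_i^0)|$. Each point moves with probability $\epsilon/2$, and by a distance of at most $6\epsilon$.

Let $C_0$ be a large constant, chosen before $c$. If $m\le C_0d$, no point moves with probability at least $1-C_0c$. The direction computed from the $\mathbf v_i^0$ is independent of $\mathbf u$. So we may assume $R^2\le C/d$, and (7) is small. From now on, $\gamma=\sqrt{d/m}\le C_0^{-1/2}$.

(a) We have $\widehat{\boldsymbol\Delta}=\widehat{\boldsymbol\Delta}_0+\xi\mathbf u$, where $\widehat{\boldsymbol\Delta}_0\sim N(\mathbf 0,2\mathbf I/m)$ and $E|\xi|\le6\epsilon^2$. Also $\epsilon^4/\gamma^2\le c/\sqrt d$. For large $d$, we may therefore assume that $\gamma\le\|\widehat{\boldsymbol\Delta}\|\le2\gamma$ and $(\mathbf u'\widehat{\boldsymbol\Delta})^2\le C\gamma^2/\sqrt d$. If $\omega$ is the angle between $\mathbf b$ and $\widehat{\boldsymbol\Delta}$, this gives $R^2\le C/\sqrt d+2\sin^2\omega$. We claim that
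$$\sin^2\omega\le C\gamma^{1/3}.\tag{8}$$
Given (8), we have $R^2\le1/2$ for large $C_0$ and $d_0$. Then (7) is at most
$$Cn\epsilon^4\{d^{-1/2}+(d/n)^{1/6}\}\le C(c+c^{5/6}\epsilon^{2/3}d^{7/12})\le Cc^{5/6},$$
as required.

For Fisher's rule, the pooled covariance matrix of the unmoved data is within $C\gamma$ of $\mathbf I$ in operator norm (see e.g., Vershynin, 2018, Section 4.7). The moves change it by at most $C\epsilon$. Since $\epsilon\le\sqrt\gamma$, (8) follows.

For SVM and DWD, $V$ is convex and nonincreasing. After multiplication by a constant, it has slope $-1$ to the left of a positive number. The optimality conditions provide subgradients $a_i-1$ of $V$ at the fitted margins, with $a_i\in[0,1]$, such that
$$\widehat{\boldsymbol\Delta}=\lambda\boldsymbol\beta+\mathbf z,\qquad\lambda\ge0,\qquad\mathbf z=m^{-1}\sum a_i\mathbf v_i.$$
The condition for $\beta_0$ says that the $a_i$ have the same sum, say $pm$, in each sample. Moreover, $a_i>0$ only at points with positive margin. If $\boldsymbol\beta=\mathbf 0$, only one sample can have positive margins, which forces $p=0$ and $\widehat{\boldsymbol\Delta}=\mathbf 0$. So $\boldsymbol\beta\ne\mathbf 0$ and $\mathbf b=\boldsymbol\beta/\|\boldsymbol\beta\|$.

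By Lemma 1, we may assume $|F_m-G_m|\le\epsilon+C\gamma<1/2$ on all half-spaces. Hence, in at least one sample, at most $3m/4$ of the $a_i$ are positive.

Fix one sample and $0<t<1$. Let $\mathbf z_t=m^{-1}\sum_{a_i>t}\mathbf v_i$ be the sum over that sample, and let it have $k_t$ terms. By convexity of $V$, these are $k_t$ points with the largest values of $\mathbf b'\mathbf v_i$. Apply Lemma 2 to the unmoved points, and note that $(d+\log m)/m\le C\gamma^{5/3}$. Allowing for the moves, we get
$$J_{k_t}-e(k_t/m)\le\mathbf b'\mathbf z_t\le\|\mathbf z_t\|\le J_{k_t}+e(k_t/m),\qquad e(x)=C\gamma^{5/6}\sqrt x+6\epsilon x.$$
Integrate over $t$ and add over the two samples. Since $e$ is concave and $\int_0^1k_t\,dt=pm$, the lower bounds on $J_k$ in Lemma 2 give
$$p/6-2e(p)\le\mathbf b'\mathbf z\le\|\widehat{\boldsymbol\Delta}\|\le2\gamma,\qquad\|\mathbf z\|-\mathbf b'\mathbf z\le4e(p).$$
The first chain yields $p\le C\gamma$, and so $e(p)\le C\gamma^{4/3}$. The vectors $\widehat{\boldsymbol\Delta}$ and $\mathbf z$ have the same component orthogonal to $\mathbf b$. Therefore
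$$\|\widehat{\boldsymbol\Delta}\|^2\sin^2\omega=\|\mathbf z\|^2-(\mathbf b'\mathbf z)^2\le4e(p)\{4\gamma+4e(p)\}\le C\gamma^{7/3},$$
which proves (8).

(b) Let $T(\mathbf b)$ be the KS statistic along $\mathbf b$, or the proportion of pairs with $\mathbf b'\mathbf x_i>\mathbf b'\mathbf y_j$ minus $1/2$. Let $T_0(\mathbf b)$ be its value for the unmoved data. Either statistic is a functional of two distribution functions, is 1-Lipschitz in each for the supremum norm, and vanishes at $(\Phi,\Phi)$. Counting the moved points, we may assume that $\sup|T-T_0|\le C\epsilon\le C\sqrt c\,\gamma$.

First project the unmoved data along $\widehat{\boldsymbol\Delta}_0$. Normal residuals are independent of the sample means. So, by the DKW inequality, the two empirical distribution functions are within $C/\sqrt m$ of unit variance normal ones whose means differ by $\|\widehat{\boldsymbol\Delta}_0\|\ge\gamma$. It follows that
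$$\sup T_0\ge\gamma/4-C\gamma/\sqrt d.$$

Next, fix a small $\nu$, and let $\mathbf a$ be any unit vector with $\|\mathbf a-\mathbf u\|\le\nu$. For every $t$, the sets $\{\mathbf a'\mathbf w\le t<\mathbf u'\mathbf w\}$ and $\{\mathbf u'\mathbf w\le t<\mathbf a'\mathbf w\}$ have the same $P_0$-mass, namely
$$\int_{\mathbf a'\mathbf u}^1\varphi_x(t,t)\,dx\le\frac{\arccos(\mathbf a'\mathbf u)}{2\pi}\le\nu.$$
When $C_0$ is large in terms of $\nu$, Lemma 1 shows that their empirical masses differ by at most $C\gamma\sqrt{\nu\log(1/\nu)}$. This holds uniformly in $\mathbf a$ and $t$, with $C$ free of $\nu$. Together with the DKW inequality along $\mathbf u$, it gives
$$T_0(\mathbf a)\le C\gamma\{\sqrt{\nu\log(1/\nu)}+d^{-1/2}\}.$$
The same bound holds near $-\mathbf u$. Choose $\nu$ small, then $C_0$ and $d_0$ large, and then $c$ small. Every maximizer of $T$ now lies outside both neighborhoods, so $|R|\le1-\nu^2/2$. Hence (7) is at most $Ccd\epsilon^2$. ∎

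The order in (b) is attained when the KS statistic is used at both stages. Indeed, if $n\ge Cd/\epsilon^2$, Lemma 1 shows that with high probability the maximizing direction has KS distance at least $\epsilon/2$, and the DKW inequality then gives high power. So, in the range of Theorem 4.1, the best of these tests needs order $d/\epsilon^2$ observations in the worst case. By Theorems 2.3 and 3.1, the possible gain has order exactly $d^{1/6}(\log d)^{-2/3}$.

## 5 Tests for log-concave populations and related issues

Regularity restricts the scales of the variables. For log-concave populations and small $\epsilon$, no such restriction is needed.

THEOREM 5.1. *Let $\epsilon\le\theta_d^3/120$ and $0<\delta<1-\alpha$. The smallest $n$ for which some level $\alpha$ test has power at least $1-\delta$ against all log-concave pairs in $\mathcal L(\epsilon)$ has order $d^{5/6}(\log d)^{2/3}/\epsilon^2$, with constants depending only on $\alpha$ and $\delta$. This order is attained by a test of exact size $\alpha$ at every $F=G$.*

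PROOF. For the lower bound, use Theorem 3.1 with $h(t)=\mathrm{sign}(t)\sin^2(\pi t)$ on $[-1,1]$. Then $\psi'$ is Lipschitz, $A\le1/2$, and almost everywhere
$$\{\log(1\pm\psi)\}''\le2|\psi''|\le12\pi^2\epsilon/\theta_d^3\le1.$$
So both distributions in (2) are log-concave.

For the upper bound, modify $\phi^\circ$ as follows. Set aside a third of the $\mathbf x_i$, and let $\widehat{\boldsymbol\Gamma}$ be the second moment matrix of their differences in disjoint pairs. Apply the mean test after multiplying its data by $\widehat{\boldsymbol\Gamma}^{-1/2}$. The size is still $\alpha$.

If the total variation distance exceeds $1/2$, the Bayes half-space $S$ has $\Lambda_{\theta_d}(F(S),G(S))\ge1/5\ge\epsilon/\theta_d$. Proposition 2.2(a) then applies.

Suppose that the distance is at most $1/2$. The modified mean test and the class of slabs are affine invariant, so we may assume that $F$ has covariance $\mathbf I$. Projections of log-concave distributions are log-concave. A univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The interval within two standard deviations of the mean of either projected distribution has mass at least $3/4-1/2$ under the other. So their standard deviations are within a factor of 16, and the pair is 256-regular.

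Each projection of $\mathbf x_1-\mathbf x_2$ lies in $[-1/4,1/4]$ with probability at most $1/2$. Since $n^*(d,\epsilon)\ge d$, Lemma 1 shows that, with high probability, all the corresponding empirical proportions are at most $3/4$. The eigenvalues of $\widehat{\boldsymbol\Gamma}$ are then at least $1/64$. By Markov's inequality we may also assume $\boldsymbol\Delta'\widehat{\boldsymbol\Gamma}\boldsymbol\Delta\le C\|\boldsymbol\Delta\|^2$, so that
$$\boldsymbol\Delta'\widehat{\boldsymbol\Gamma}^{-1}\boldsymbol\Delta\ge\|\boldsymbol\Delta\|^4/\boldsymbol\Delta'\widehat{\boldsymbol\Gamma}\boldsymbol\Delta\ge\|\boldsymbol\Delta\|^2/C.$$
Thus Proposition 2.2(b) applies to the transformed data, and the proof of Theorem 2.3 goes through. ∎

Theorem 3.1 also applies to matched pairs. If the difference $\mathbf x-\mathbf y$ has distribution $F_{\mathbf u}$, its negative has distribution $G_{\mathbf u}$, and the same proof works with $n$ in place of $2n$.

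The pairs (2) are not location shifts, so our lower bounds do not conflict with the optimality results of Ghosh and Biswas for elliptic location families. Finally, the direct search for $\widehat S$ takes time exponential in $d$, as does direct maximization of the KS statistic. The mean test is fast and has the optimal order for regular pairs when $\theta_d\le\epsilon\le1/6$. We leave open whether a polynomial time test can be optimal for smaller $\epsilon$.

## Appendix

LEMMA 1 (Li, Long and Srinivasan, 2001). *Consider a class of sets of VC dimension at most $v$, and let $0<\nu\le1/2$ and $0<a,\delta<1$. There is an absolute constant $C$ such that, if*
$$m\ge C\{v\log(1/\nu)+\log(1/\delta)\}/(a^2\nu),$$
*then with probability at least $1-\delta$, $\Lambda_\nu(F_m(S),F(S))\le a$ for all $S$ in the class.*

We use this only for intersections of two half-spaces, for which $v\le Cd$. With $\nu=1/2$, it gives the usual uniform bound $C\sqrt{d/m}$, where $C$ depends on $\delta$.

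LEMMA 2. *Let $\mathbf w_1,\ldots,\mathbf w_m$ be i.i.d. from $P_0$. For a unit vector $\mathbf b$, put $H_k(\mathbf b)=m^{-1}\max_{|I|=k}\sum_{i\in I}\mathbf b'\mathbf w_i$ and $J_k=EH_k(\mathbf b)$. Then $J_k\ge0$, and $J_k\ge k/(6m)$ for $k\le3m/4$. With probability at least $1-\delta$,*
$$|H_k(\mathbf b)-J_k|\le C(\delta)\sqrt{k(d+\log m)}/m\quad\text{for all }k\text{ and }\mathbf b.$$

PROOF. By symmetry, $J_k=J_{m-k}$. For $k\le m/2$, choosing the larger member of each of $k$ disjoint pairs gives $J_k\ge k/(m\sqrt\pi)$. The lower bounds follow.

Let $\mathbf W$ be an $m\times d$ standard normal matrix, and let $\mathcal S\subset R^m$ lie in the centered ball of radius $\varrho$. The two-sided Chevet inequality (Vershynin, 2018, Theorem 11.2.4) states that
$$E\sup_{\|\mathbf b\|=1}\Big|\sup_{\mathbf a\in\mathcal S}\mathbf a'\mathbf W\mathbf b-E\sup_{\mathbf a\in\mathcal S}\mathbf a'\mathbf W\mathbf b\Big|\le C\varrho\sqrt d.$$
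Take $\mathcal S$ to be the indicator vectors of the $k$-subsets, so that $\varrho=\sqrt k$. The outer supremum is a $\sqrt k$-Lipschitz function of $\mathbf W$. Gaussian concentration and a union bound over $k$ complete the proof. ∎

LEMMA 3. *In Case 3 of the proof of Theorem 3.2, $U/v=\tau_d\{1+o_P(1)\}+Z_d$, where $Z_d$ converges weakly to $Z$. The sign change distribution of $U/v$ converges weakly to $\Phi$ in probability.*

PROOF. We use Theorem 1 of Hall (1984). Let $X_i$ be i.i.d. for each $n$, and let $k$ be a symmetric kernel, depending on $n$, with $E\{k(X_1,X_2)\mid X_1\}=0$. Put $k_2(x,y)=E\{k(X_1,x)k(X_1,y)\}$. If $(Ek_2^2+Ek^4/n)/(Ek^2)^2\to0$, then $\sum_{i<j}k(X_i,X_j)$ is asymptotically normal with mean zero and variance $n^2Ek^2/2$.

Since $(F+G)/2=P_0$, we have $\|\boldsymbol\Delta\|\le2$. The covariance and second moment matrices of $\boldsymbol\xi$ are $2\mathbf I\mp\boldsymbol\Delta\boldsymbol\Delta'/2$. For either matrix $\boldsymbol\Gamma$, $tr(\boldsymbol\Gamma^2)\sim4d$ and $tr(\boldsymbol\Gamma^4)=O(d)$. As $F,G\le2P_0$, the projections of $\boldsymbol\xi$ have bounded fourth moments. Hence $E(\boldsymbol\xi_1'\boldsymbol\xi_2)^4=O(d^2)$, and the same holds after centering.

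Hall's theorem therefore applies to $k=(\boldsymbol\xi_1-\boldsymbol\Delta)'(\boldsymbol\xi_2-\boldsymbol\Delta)$, for which $Ek^2=tr(\boldsymbol\Gamma^2)$ and $Ek_2^2=tr(\boldsymbol\Gamma^4)$. This gives $Z_d$. The remaining term of $U/v-\tau_d$ is $(n-1)\sum\boldsymbol\Delta'(\boldsymbol\xi_i-\boldsymbol\Delta)/v$, whose variance is $O(\tau_d/\sqrt d)=o(\tau_d^2)$.

Next, let $e_i$ and $e_i^*$ be independent random signs. For $(a,b)\neq(0,0)$, the theorem applies in the same way to $k=(ae_1e_2+be_1^*e_2^*)\boldsymbol\xi_1'\boldsymbol\xi_2$, for which $Ek^2\sim4d(a^2+b^2)$. So two independent sign changes of $U/v$ converge jointly to independent standard normal variables. Consequently, at each point, the sign change distribution function has mean tending to the value of $\Phi$ and variance tending to zero. ∎
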